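# How Little Does the Fixed-Core Clustering Guarantee Need? A Proof by Two Taylor Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

'Cluster-as-Distribution' (CaD) clustering represents each cluster by the kernel mean embedding of a core, and labels all points in one greedy pass. Zhang, Ting and Chawla recently bounded the embedding error of a core and deduced that this pass is near-optimal. Their proof uses an asymptotic expansion of a squared kernel distance, McDiarmid's inequality, and the Rado–Edmonds theorem on matroids. We obtain the same guarantee, with the same constants, without these three tools. Expanding the feature map gives the truncation bias. Redrawing one sample point and expanding a power of the norm gives the estimation bias. The assignment results then follow one point at a time. The proof is self-contained and makes the asymptotic remainder explicit at every bandwidth. It needs two moments where the original argument needs four, and an example shows that no lower order suffices.

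## 1 Introduction

CaD clustering methods [2, 3, 4] select a core for each cluster and send each point to the core with which it has the largest average kernel similarity. Zhang, Ting and Chawla [1] analyzed this procedure for the Gaussian kernel. Their main result has a statistical part and an algorithmic part. The first bounds the distance between the embeddings of a cluster distribution and of its core [1, Theorem 2]. The second turns that bound into regret and label recovery guarantees [1, Theorems 3–4, Propositions 2–4].

This paper asks two questions. (i) Can the error bound be proved in a few lines, without quoting a concentration inequality? (ii) Does the assignment step need any combinatorial theory? Our contributions are:

1. **Truncation bias by linearization.** We expand the feature map itself. This avoids the three double expectations, the cancellation and the square-root step of [1].
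2. **Estimation bias by redrawing one point.** Redrawing leaves the moments of the error unchanged. Taylor's formula turns this fact into the moment recursion of a standard normal variable, with an inequality in place of equality.
3. **The full guarantee under a sharp moment order.** We recover all the results listed above without matroids. The error bound in [1] is stated without a moment condition. We show that a remainder depending only on the distribution requires one, and that the right order is two.

Notation is collected in Appendix A, and the proofs are in Appendix B.

## 2 Related Work and Preliminaries

### 2.1 Kernel Mean Embedding

Write $|x|$ for the Euclidean norm on $\mathbb R^d$, and let $k_\sigma(x,y)=\exp(-|x-y|^2/2\sigma^2)$. A feature map is a map $\phi$ into a Hilbert space $\mathcal H$ with $\langle\phi(x),\phi(y)\rangle=k_\sigma(x,y)$.

**Definition 1.** The Kernel Mean Embedding (KME) of a distribution $\mathcal P$ is $\mu_{\mathcal P}=\int\phi\,d\mathcal P$. The KME of a finite collection $G=\{g_1,\dots,g_m\}$ is $\hat\mu_G=\frac1m\sum_j\phi(g_j)$.

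Inner products of embeddings are averages of $k_\sigma$, so no distance or score below depends on the choice of $\phi$. We use the standard Fourier features [5, 6]:
$$\phi(x)=e^{\mathrm i\,\omega\cdot x/\sigma},\qquad \omega\sim\mathcal N(0,I_d).$$
Here $\mathcal H$ consists of the square-integrable complex functions of $\omega$, with the real inner product $\langle f,g\rangle=\operatorname{Re}\mathbb E_\omega[f\bar g]$. The formula for the Gaussian characteristic function says that $\phi$ is a feature map. Since $k_\sigma\ge0$ and $1-e^{-t}\le t$,
$$\|\phi(x)\|=1,\qquad \|\phi(x)-\phi(y)\|^2=2-2k_\sigma(x,y)\le\min\{2,\ |x-y|^2/\sigma^2\}.\tag{1}$$

### 2.2 Earlier Proofs

We know of no proof of the whole guarantee other than [1], but its components have a history. At large bandwidth, the distance between Gaussian embeddings is known to be governed by the difference of the means. Like [1], the recent versions in [7, Lemma E.1] and [8, Proposition 1] rely on fourth moments. The estimation bound, with the constants used here, appears in [9, Proposition A.1]. Its usual proof combines a variance computation with McDiarmid's inequality.

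Our estimation argument borrows two ideas from Stein's method. Chatterjee derives a scalar moment recursion by resampling [10, proof of Theorem 1.5(iii)]; see [11] for matrices. Röllin [12] observes that equality in law, followed by a Taylor expansion, can replace exchangeability. Second-derivative bounds for functions of a norm also underlie Pinelis's martingale inequalities [13]. What we add is the observation that the bound $2$ in (1) lets these ideas reach the required constants directly.

The core bias bound and the comparison of scores are already elementary in [1]. We keep those two arguments and write them out in shortened form.

## 3 Error Analysis of the KME Approximation

### 3.1 Error Decomposition

Let the cluster distribution $\mathcal P$ have density $f$, and fix a level $\lambda$ such that $\eta=\mathcal P(f<\lambda)<1$. Let $\mathcal Q$ and $\mathcal T$ be $\mathcal P$ conditioned on $\{f\ge\lambda\}$ and on $\{f<\lambda\}$, respectively. If $\eta=0$, put $\mathcal T=\mathcal Q$. Thus $\mathcal P=(1-\eta)\mathcal Q+\eta\mathcal T$. The means of $\mathcal Q$ and $\mathcal T$ are written $\mathbb E[\mathcal Q]$ and $\mathbb E[\mathcal T]$.

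Let $U=\{q_1,\dots,q_s\}$ be an i.i.d. sample from $\mathcal Q$. The core $G=\{g_1,\dots,g_m\}$ may depend on $U$ in any way. As in [1], we start from
$$\|\mu_{\mathcal P}-\hat\mu_G\|\le\underbrace{\|\mu_{\mathcal P}-\mu_{\mathcal Q}\|}_{\text{truncation}}+\underbrace{\|\mu_{\mathcal Q}-\hat\mu_U\|}_{\text{estimation}}+\underbrace{\|\hat\mu_U-\hat\mu_G\|}_{\text{core}}.\tag{2}$$

### 3.2 Truncation Bias

**Lemma 1.** Suppose that $\mathcal P$ has a finite second moment, and put $C=\eta\,(\mathbb E_{\mathcal Q}|x|^2+\mathbb E_{\mathcal T}|x|^2)$. For every $\sigma>0$,
$$\Big|\,\|\mu_{\mathcal P}-\mu_{\mathcal Q}\|-\frac\eta\sigma\big|\mathbb E[\mathcal Q]-\mathbb E[\mathcal T]\big|\,\Big|\le\frac C{\sigma^2}.$$

Equal means, as for a Gaussian cluster, need no separate treatment.

### 3.3 Estimation Bias

**Lemma 2.** Let $Z=\sqrt s\,\|\mu_{\mathcal Q}-\hat\mu_U\|$. For every $u\ge1$,
$$\Pr(Z\ge u)\le u\,e^{-(u^2-1)/2}\le e^{-(u-1)^2/2}.$$

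### 3.4 Core Bias

**Lemma 3.** Let $\pi:\{1,\dots,s\}\to\{1,\dots,m\}$ satisfy $|q_i-g_{\pi(i)}|\le r$ for all $i$. Put $p_j=|\pi^{-1}(j)|/s$ and $B=\sum_j|p_j-1/m|$. Then $\|\hat\mu_U-\hat\mu_G\|\le r/\sigma+B$.

### 3.5 Total Error

**Theorem 1 (Total error).** Suppose that $\mathcal P$ has a finite second moment. Let $\sigma>0$, $s\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, for all $G$, $\pi$ and $r$ as in Lemma 3,
$$\|\mu_{\mathcal P}-\hat\mu_G\|\le\frac\eta\sigma\big|\mathbb E[\mathcal Q]-\mathbb E[\mathcal T]\big|+\frac C{\sigma^2}+\frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt s}+\frac r\sigma+B.\tag{3}$$

This is Theorem 2 of [1], with its distribution-dependent $O(1/\sigma^2)$ term made explicit.

**Remark on the moment condition.** The proof in [1] integrates a remainder of order $|x-y|^4/\sigma^4$, so it implicitly assumes a fourth moment. Our hypothesis is weaker. Appendix C.1 shows that the statement fails under any moment condition of order below two. It also covers the weaker reading in which the $O$-constant may depend on $s$ and $\delta$. For that reading, the existence of the means is enough.

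## 4 Optimality of the One-Pass Assignment

Fix points $x_1,\dots,x_n$ and cores $G_1,\dots,G_k$. Define the scores $\hat w(x_i,j)=\langle\phi(x_i),\hat\mu_{G_j}\rangle$, which are nonnegative. An *assignment* $A$ is a set of pairs $(x_i,j)$ with at most one pair for each $i$. It is *complete* if it has exactly one for each $i$. In the language of [1], these are the independent sets and the bases. Let $\hat W(A)$ be the sum of $\hat w$ over $A$.

The one-pass rule picks any $\hat y_i\in\arg\max_j\hat w(x_i,j)$ and returns the complete assignment $\hat A=\{(x_i,\hat y_i):1\le i\le n\}$.

**Theorem 2 (Fixed-core optimality).** Every assignment $A$ satisfies $\hat W(A)\le\hat W(\hat A)$.

It is noted in [1] that the objective separates over points. That observation proves the theorem with no need for a matroid.

## 5 From the KME Error to the Clustering Objective

Let $\mathcal P_1,\dots,\mathcal P_k$ be the cluster distributions. Put $w^\star(x_i,j)=\langle\phi(x_i),\mu_{\mathcal P_j}\rangle$, and let $W^\star(A)$ be the sum of $w^\star$ over $A$. Let $\varepsilon=\max_j\|\mu_{\mathcal P_j}-\hat\mu_{G_j}\|$, and let $b_j$ be the right side of (3) for cluster $j$.

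**Proposition 1 (Near-optimality).** Every complete assignment $A$ satisfies
$$W^\star(A)-W^\star(\hat A)\le2n\varepsilon.$$
In particular, the regret is at most $2n\max_jb_j$ whenever (3) holds for all clusters.

Under the hypotheses of Theorem 1, a union bound shows that (3) holds for all clusters with probability at least $1-k\delta$.

## 6 Label Recovery

**Theorem 3 (Label recovery).** Let $y_i^\star\in\arg\max_jw^\star(x_i,j)$ and
$$\gamma_\star=\min_i\Big(w^\star(x_i,y_i^\star)-\max_{j\ne y_i^\star}w^\star(x_i,j)\Big).$$
If $\varepsilon<\gamma_\star/2$, then $\hat y_i=y_i^\star$ for all $i$. In particular, this conclusion follows when (3) holds for all clusters and $\max_jb_j<\gamma_\star/2$.

## 7 Discussion

**Comparison of the proofs.** The table lists what each step uses.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Truncation | Square the norm, expand three double expectations, cancel, and extract a square root (written for unequal means) | Integrate one linear approximation |
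| Estimation | A variance computation and McDiarmid's inequality, whose standard proof needs a Doob martingale and Hoeffding's lemma | Taylor's formula for one polynomial, then Markov's inequality |
| Core | Triangle inequality | The same |
| Optimality | Three matroid axioms and the Rado–Edmonds theorem | Termwise comparison of two sums |
| Regret and recovery | Two perturbation arguments | One pointwise inequality |

If McDiarmid's inequality is taken for granted, the usual estimation argument is also short, and with (1) it gives a better constant. The gain in that step is that an argument of about the same length now contains the entire proof of concentration.

## 8 Conclusions

The fixed-core guarantee rests on two second-order expansions, one of $e^{\mathrm it}$ and one of a power of the norm. They give the error bound of [1] with an explicit remainder, under the lowest possible moment order. Optimality, regret and label recovery follow by comparing scores at a single point.

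## References

[1] K. Zhang, K. M. Ting and S. Chawla. Why does greedy search produce optimal clustering outcomes? A fixed-core assignment theory. arXiv:2607.24237, 2026.

[2] H. Zhang, K. M. Ting and Y. Zhu. Kernel-bounded clustering: Achieving the objective of spectral clustering without eigendecomposition. *Artificial Intelligence* 350:104440, 2026.

[3] Y. Zhu and K. M. Ting. Kernel-based clustering via isolation distributional kernel. *Information Systems* 117:102212, 2023.

[4] K. M. Ting, J. R. Wells and Y. Zhu. Point-set kernel clustering. *IEEE Transactions on Knowledge and Data Engineering* 35(5):5147–5158, 2023.

[5] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf and G. R. G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research* 11:1517–1561, 2010.

[6] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems* 20, 2007.

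[7] P. M. Jacobs, L. Patel, A. Bhattacharya and D. Pati. Robust simulation based inference through robust optimal transport. arXiv:2605.18741, 2026.

[8] T. Radzikowski and M. Modrzejewski. Finite-sample sensitivity of kernel metrics for generative evaluation. arXiv:2610.34477, 2026.

[9] I. Tolstikhin, B. K. Sriperumbudur and K. Muandet. Minimax estimation of kernel mean embeddings. *Journal of Machine Learning Research* 18:1–47, 2017.

[10] S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields* 138, 2007. arXiv:math/0604352.

[11] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability* 42, 2014.

[12] A. Röllin. A note on the exchangeability condition in Stein's method. *Statistics & Probability Letters* 78, 2008. arXiv:math/0611050.

[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.

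## Appendix A: Notations

| Notation | Meaning |
|---|---|
| $\mathcal P,\mathcal Q,\mathcal T,\eta$ | Cluster distribution, its dense part, its tail, and the tail mass |
| $U,G$ | Sample of size $s$ from $\mathcal Q$, and core of size $m$ |
| $r,B$ | Radius and imbalance of the map from sample to core |
| $\hat w,w^\star$ | Scores from the cores and from the true distributions |
| $\varepsilon,\gamma_\star$ | Largest embedding error and smallest score margin |

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Write $\phi(x)=1+\mathrm i\,\omega\cdot x/\sigma+R(x)$. Since $|e^{\mathrm it}-1-\mathrm it|\le t^2/2$ and $\mathbb E_\omega(\omega\cdot x)^4=3|x|^4$, we have $\|R(x)\|\le|x|^2/\sigma^2$. Integrating against $\mathcal P-\mathcal Q=\eta(\mathcal T-\mathcal Q)$ gives
$$\mu_{\mathcal P}-\mu_{\mathcal Q}=\frac{\mathrm i\eta}\sigma\,\omega\cdot\big(\mathbb E[\mathcal T]-\mathbb E[\mathcal Q]\big)+\eta\int R\,d(\mathcal T-\mathcal Q).$$
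The first term has norm exactly $\frac\eta\sigma|\mathbb E[\mathcal T]-\mathbb E[\mathcal Q]|$, and the second has norm at most $C$. ∎

### B.2 Proof of Lemma 2

Put $\xi_i=\phi(q_i)-\mu_{\mathcal Q}$, $S=\sum_i\xi_i$ and $M_\ell=\mathbb E\|S\|^\ell$, with $M_0=1$. Let $\xi_1'$ be a copy of $\xi_1$ independent of the sample, and put $D=\xi_1'-\xi_1$. Then $S+D$ has the same law as $S$, and $\|D\|^2\le2$ by (1).

For even $\ell\ge2$, the polynomial $h(t)=\mathbb E\|S+tD\|^\ell$ therefore has $h(0)=h(1)$. Since $\xi_1'$ is centered and independent of $S$, and the $\xi_i$ play symmetric roles,
$$h'(0)=-\ell\,\mathbb E\big[\|S\|^{\ell-2}\langle S,\xi_1\rangle\big]=-\frac\ell sM_\ell.$$
For $0\le t\le1$, the Cauchy–Schwarz inequality and then the convexity of $\|\cdot\|^{\ell-2}$ give
$$h''(t)\le\ell(\ell-1)\,\mathbb E\big[\|D\|^2\,\|S+tD\|^{\ell-2}\big]\le2\ell(\ell-1)M_{\ell-2}.$$
Taylor's formula now gives $0=h(1)-h(0)\le-\frac\ell sM_\ell+\ell(\ell-1)M_{\ell-2}$. As $Z=\|S\|/\sqrt s$, this says
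$$\mathbb EZ^\ell\le(\ell-1)\,\mathbb EZ^{\ell-2}.$$

A standard normal variable $N$ satisfies this recursion with equality, so its even moments dominate those of $Z$. Summing the exponential series yields
$$\mathbb Ee^{aZ^2/2}\le\mathbb Ee^{aN^2/2}=(1-a)^{-1/2}\qquad(0\le a<1).$$
Markov's inequality with $a=1-u^{-2}$ gives $\Pr(Z\ge u)\le u\,e^{-(u^2-1)/2}$. The second bound follows from $u\le e^{u-1}$. ∎

### B.3 Proof of Lemma 3

We have
$$\hat\mu_U-\hat\mu_G=\frac1s\sum_i\big(\phi(q_i)-\phi(g_{\pi(i)})\big)+\sum_j\Big(p_j-\frac1m\Big)\phi(g_j).$$
By (1), the two terms have norms at most $r/\sigma$ and $B$. ∎

### B.4 Proof of Theorem 1

Insert Lemmas 1–3 into (2), taking $u=1+\sqrt{2\ln(1/\delta)}$. The exceptional event $\{Z\ge u\}$ has probability at most $\delta$ and does not involve $G$, $\pi$ or $r$. ∎

### B.5 Proofs of Theorem 2, Proposition 1 and Theorem 3

Point $x_i$ contributes either $0$ or one of its scores to $\hat W(A)$. Each of these is at most $\hat w(x_i,\hat y_i)$. Summing over $i$ proves Theorem 2.

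Since $\|\phi(x_i)\|=1$, the scores $w^\star$ and $\hat w$ differ by at most $\varepsilon$. Hence, for all $i$ and $j$,
$$w^\star(x_i,j)\le\hat w(x_i,j)+\varepsilon\le\hat w(x_i,\hat y_i)+\varepsilon\le w^\star(x_i,\hat y_i)+2\varepsilon.\tag{4}$$
Summing (4) over $(x_i,j)\in A$ proves Proposition 1. If $\hat y_i\ne y_i^\star$, then (4) with $j=y_i^\star$ gives $\gamma_\star\le2\varepsilon$, which proves Theorem 3. The versions with $b_j$ follow because (3) gives $\varepsilon\le\max_jb_j$. ∎

## Appendix C: Additional Notes

### C.1 The Role of the Moment Condition

This subsection is not used in the proofs above. It settles how far Theorem 1 extends to heavier tails.

**Proposition 2.** Consider the conclusion of Theorem 1 with $C/\sigma^2$ replaced by $O(1/\sigma^2)$ as $\sigma\to\infty$.

(a) Suppose that the implied constant must be independent of $s$. For each $1<\alpha<2$, the conclusion fails for some $\mathcal P$ with finite moments of all orders below $\alpha$.

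(b) Suppose that the implied constant may depend on $s$ and $\delta$. Then the conclusion holds for every $\mathcal P$ with a finite first moment.

*Proof.* (a) On $\mathbb R$, take $f(x)=\frac\alpha2(1+|x|)^{-1-\alpha}$ and $\lambda=f(1)$. Then $\mathcal P(|x|>t)=(1+t)^{-\alpha}$, the distribution $\mathcal Q$ is supported on $[-1,1]$, and both $\mathcal Q$ and $\mathcal T$ have mean zero. Take $G=U$ and $\pi$ the identity, so that $r=B=0$. For fixed $\delta$ and $s=\lceil\sigma^4\rceil$, the asserted bound is $O(\sigma^{-2})$. However, every sample satisfies
$$\|\hat\mu_G-\mu_{\mathcal P}\|\ge\langle\phi(0),\hat\mu_G-\mu_{\mathcal P}\rangle\ge(1-e^{-1/2})(1+\sigma)^{-\alpha}-\frac1{2\sigma^2}.$$
Here we used $k_\sigma(0,x)\ge1-1/(2\sigma^2)$ on $[-1,1]$ and $k_\sigma(0,x)\le e^{-1/2}$ for $|x|>\sigma$. Since $\alpha<2$, the lower bound is not $O(\sigma^{-2})$.

(b) At $u_\delta=1+\sqrt{2\ln(1/\delta)}>1$, the second inequality of Lemma 2 is strict. By continuity of $u\,e^{-(u^2-1)/2}$, some $u\in(1,u_\delta)$ depending only on $\delta$ still has $\Pr(Z\ge u)\le\delta$. This saves $\theta=(u_\delta-u)/\sqrt s$ in the estimation term.

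Put $c=\eta(\mathbb E_{\mathcal Q}|x|+\mathbb E_{\mathcal T}|x|)$. By (1) and the arithmetic–geometric mean inequality,
$$\|\mu_{\mathcal P}-\mu_{\mathcal Q}\|\le\frac c\sigma\le\theta+\frac{c^2}{4\theta\sigma^2}.$$
The claim follows from (2) and Lemma 3. ∎

### C.2 Limitations

The scope is that of [1]. The kernel is Gaussian, the sample $U$ is i.i.d. from the dense region, and optimality is relative to fixed cores. The labels recovered in Theorem 3 are those preferred by the population scores. When clusters overlap, they can differ from the labels that generated the data.
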